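\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\KR}{\mathcal{K}_{\mathbb R}}
\newcommand{\KC}{\mathcal{K}_{\mathbb C}}
\newcommand{\KN}{\mathcal{K}_{\mathrm N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}

\title{The Approximation Threshold of Maximum Likelihood Estimation for Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Determinantal point processes (DPPs) are usually fitted by maximum likelihood.
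This problem is NP-hard, but the published upper and lower bounds on its
approximability do not match. First, we determine the approximation threshold
of the likelihood. The independence model attains the maximum within a factor
$\eu$ per observed item, and we prove that every smaller constant is NP-hard
to achieve. The hardness covers real, Hermitian, low-rank, and fixed-size DPPs.
Second, we consider samples in which each of the $n$ items has frequency
$O(1/n)$. For every $c<1$, it is NP-hard to approximate the negative
log-likelihood of such samples within $1+c/\log n$. This matches the known
algorithm, including its constant; the previous hardness gap was of order
$1/\log^9n$. Third, for arbitrary samples of $T$ sets, we lower the
approximation ratio from about $\log T$ to $2$, even against nonsymmetric
kernels with a positive semidefinite symmetric part.
\end{abstract}

\section{Introduction}
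\label{sec:intro}

A determinantal point process (DPP) is a random subset of $n$ items whose
inclusion probabilities are the principal minors of a matrix $K$. A diagonal
$K$ makes the items independent, and the off-diagonal entries of a symmetric
$K$ make them repel one another. This repulsion explains the use of DPPs for
summarization, search, and recommendation \citep{kulesza2012determinantal}.
The kernel is commonly estimated by maximum likelihood, using local methods
with no global guarantee \citep{gillenwater2014,mariet2015,gartrell2017}. The
statistical properties of the exact maximizer are studied by
\citet{brunel2017}. We ask how close a polynomial-time algorithm can come to
the maximum.

\citet{kulesza2012thesis} conjectured that exact maximization is NP-hard, and
\citet{grigorescu2022} proved it. They show that the minimal negative
log-likelihood is NP-hard to approximate within a relative error of order
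$1/\log^9n$. They also analyze the diagonal kernel formed by the empirical
item frequencies. Its relative error is at most $(1+o(1))/\log n$ when all
frequencies are $O(1/n)$, as they are in the hard instances. For an arbitrary
sample of $T$ sets, their bound on its approximation ratio is
$(1+o(1))\log T$. These results leave open whether an efficient algorithm can
guarantee any fixed share of the likelihood gain that repulsion makes possible.

We show that it cannot, unless $\mathrm P=\mathrm{NP}$. If the observed sets
have $k$ elements, no symmetric kernel improves on independence by more than
$k$ log-likelihood units per set. We prove that it is NP-hard to distinguish
samples on which the gain is at least $(1-\varepsilon)k$ from samples on which
it is at most $\varepsilon k$. The approximation threshold for the likelihood
is therefore exactly $\eu$ per observed item. On sparse samples, the relative
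error $1/\log n$ of the diagonal kernel is optimal, including its constant. On
arbitrary samples, we show that the same kernel has approximation ratio $2$.

The reduction starts from two-to-one games, whose NP-hardness is a theorem
\citep{dinur2018,khot2023}. Its main difficulty is to bound the likelihood of
every kernel, whatever its rank and spectrum. We reveal an observed set in
stages and bound its log-probability by a sum of terms, each linear in a
rank-one matrix attached to a newly revealed item. The kernel can gain only if
the earlier stages predict these matrices. A fourth-moment inequality then
turns any such prediction into a labeling of the game.

Section~\ref{sec:models} defines the estimation problem and analyzes the
independence model. Section~\ref{sec:threshold} states the threshold and its
consequences. Section~\ref{sec:reduction} constructs the hard samples,
Section~\ref{sec:soundness} bounds their likelihood, and
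Section~\ref{sec:conclusion} concludes. The appendix contains the proofs that
are not given in the text.

\section{DPP models and their likelihood}
\label{sec:models}

\subsection{Definitions}
\label{sec:def}

Write $[n]=\{1,\ldots,n\}$, and let $I_s$ be the diagonal indicator matrix of
$s\subseteq[n]$. Logarithms are natural. We use $A'$ for the transpose, $A^*$
for the conjugate transpose, $\|A\|_2$ for the spectral norm, and $\|A\|_F$
for the Frobenius norm. The DPP with correlation kernel $K$ has probability
mass function:
\begin{equation}
\label{eq:pmf}
p_K(s)=\det\bigl(I_sK+(I-I_s)(I-K)\bigr),\qquad s\subseteq[n].
\end{equation}
It satisfies $\Prb_K(s\subseteq S)=\det K_s$, where $K_s$ is the principal
submatrix indexed by $s$. If $K=L(I+L)^{-1}$, then:
\begin{equation}
\label{eq:lensemble}
p_K(s)=\frac{\det L_s}{\det(I+L)}.
\end{equation}

We consider three classes of kernels. The class $\KC$ consists of the
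Hermitian matrices with $0\preceq K\preceq I$, and $\KR$ consists of its real
members. The class $\KN$ of \citet{gartrell2019} consists of the matrices
$L(I+L)^{-1}$ with $L$ real and $L+L'\succeq0$.

Two standard facts will be used \citep[see][]{kulesza2012determinantal}. For
$K\in\KC$, the size $|S|$ is a sum of independent Bernoulli variables and has
mean $\tr K$. If $K$ is the orthogonal projection on the column space of a
real $n\times k$ matrix $X$ of rank $k$, then $|S|=k$ almost surely and:
\begin{equation}
\label{eq:projection}
p_K(s)=\frac{\det(X_{s,\cdot})^2}{\det(X'X)},\qquad |s|=k.
\end{equation}

A sample is an explicit list $S_1,\ldots,S_T$ of subsets of $[n]$. Its average
log-likelihood, item frequencies, and mean set size are:
\[
\ell(K)=\frac1T\sum_{t=1}^T\log p_K(S_t),\qquad
\mu_i=\frac1T\sum_{t=1}^T\1\{i\in S_t\},\qquad
\bar k=\sum_{i=1}^n\mu_i.
\]
We exclude the trivial cases $\bar k=0$ and $\bar k=n$. The estimation problem
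is to compute $\ell^\star=\max_{K\in\KR}\ell(K)$. The quantity
$\exp\{\ell(K)/\bar k\}$ is the \emph{likelihood per observed item}: its power
$\sum_t|S_t|$ is the likelihood of the sample.

When all observed sets have size $k$, one may instead fit a $k$-DPP, that is,
condition on the size. For $\Prb_K(|S|=k)>0$, the criterion becomes:
\[
\ell^{\mathrm c}(K)=\ell(K)-\log\Prb_K(|S|=k)\ \geq\ \ell(K).
\]

Call a Hermitian kernel \emph{normalized} if $0\prec K\prec I$ and
$\tr K=\bar k$. Upper bounds need only be proved for such kernels.

\begin{lm}
\label{lm:normalized}
The supremum of $\ell$ over $\KC$ equals its supremum over normalized kernels.
If all observed sets have size $k$, then
$\sup_{\KC}\ell^{\mathrm c}\leq\sup_{\KC}\ell+\log(4k)$.
\end{lm}
\begin{proof}
By continuity of \eqref{eq:pmf}, both suprema may be restricted to
$0\prec K\prec I$, that is, to $L\succ0$. Let $K_c=cL(I+cL)^{-1}$ for $c>0$.
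By \eqref{eq:lensemble}, the derivative of $\ell(K_c)$ with respect to
$\log c$ is $\bar k-\tr K_c$. Since $\tr K_c$ increases from $0$ to $n$, the
maximum over $c$ is attained at a normalized kernel.

The criterion $\ell^{\mathrm c}(K_c)$ does not depend on $c$, so it can also
be evaluated at that kernel. There, Markov's inequality gives
$\Prb(|S|\leq2k-1)\geq1/2$. A sum of independent Bernoulli variables with
integer mean $k$ has its mode at $k$ \citep{darroch1964}. Hence
$\Prb(|S|=k)\geq1/(4k)$.
\end{proof}

\subsection{The independence model}
\label{sec:independence}

The best diagonal kernel is $\diag(\mu_1,\ldots,\mu_n)$, with log-likelihood:
\[
\ell_0=\sum_{i=1}^n\bigl[\mu_i\log\mu_i+(1-\mu_i)\log(1-\mu_i)\bigr].
\]
The inequalities $x(1-x)\leq-(1-x)\log(1-x)\leq x$ on $[0,1]$ give:
\begin{equation}
\label{eq:sandwich}
\ell_0+\bar k-\sum_i\mu_i^2\ \leq\ \sum_i\mu_i\log\mu_i\ \leq\ \ell_0+\bar k.
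\end{equation}
Part~(i) of the next proposition is the bound behind the algorithm of
\citet{grigorescu2022}. Part~(ii) replaces their ratio $(1+o(1))\log T$ by a
constant.

\begin{prop}
\label{prop:upper}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every $K\in\KC$ satisfies
$\ell(K)\leq\sum_i\mu_i\log\mu_i\leq\ell_0+\bar k$.
\item Every $K\in\KC\cup\KN$ satisfies $-\ell_0\leq-2\ell(K)$.
\end{enumerate}
\end{prop}
\begin{proof}
For part (i), take $K$ normalized. Hadamard's inequality gives
$p_K(s)\leq\det K_s\leq\prod_{i\in s}K_{ii}$, so
$\ell(K)\leq\sum_i\mu_i\log K_{ii}$. Since $\sum_iK_{ii}=\sum_i\mu_i$, Gibbs'
inequality bounds this sum by $\sum_i\mu_i\log\mu_i$.

For part (ii), the matrix $M=I-2K$ satisfies $\|M\|_2\leq1$. This is immediate
in $\KC$. In $\KN$, it is the contraction property of the Cayley transform
$M=(I-L)(I+L)^{-1}$ when $L+L'\succeq0$
\citep[Proposition~1]{gourieroux2026}. Let $d_i=-1$ for $i\in s$ and $d_i=1$
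otherwise. The matrix in \eqref{eq:pmf} equals $(I+\diag(d)M)/2$, and the
squared norm of its $i$th row is:
\[
\frac14\Bigl(1+2d_iM_{ii}+\sum_j|M_{ij}|^2\Bigr)
\leq\frac{1+d_iM_{ii}}2
=\begin{cases}K_{ii},&i\in s,\\ 1-K_{ii},&i\notin s.\end{cases}
\]
By Hadamard's inequality, $p_K(s)^2$ is at most the probability of $s$ under
the diagonal part of $K$. Taking logarithms and averaging gives
$2\ell(K)\leq\ell_0$.
\end{proof}

The ratio $2$ is attained for $n=2$ by the sample $\{1\},\{2\}$.
\citet{anari2018} obtain the same factor when comparing the entropy of a
distribution on matroid bases with the sum of its marginal entropies.

\section{The approximation threshold}
\label{sec:threshold}

By Proposition~\ref{prop:upper}, $\ell^\star$ lies in the interval
$[\ell_0,\ell_0+\bar k]$. Our main result states that it is NP-hard to tell
one end of this interval from the other.

\begin{prop}[Hardness of improving on independence]
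\label{prop:main}
For every $\varepsilon\in(0,1/2)$, there is an integer $k\geq3$ for which the
following problem is NP-hard. Given a sample of $k$-element subsets of $[n]$
with $\mu_i\leq4k/n$ for every $i$, distinguish between the two cases:
\begin{enumerate}[label=(\alph*)]
\item some real projection kernel $K$ of rank $k$ satisfies
$\ell(K)\geq\ell_0+(1-\varepsilon)k$;
\item every $K\in\KC$ satisfies $\ell(K)\leq\ell_0+\varepsilon k$, and
$\ell^{\mathrm c}(K)\leq\ell_0+\varepsilon k$ whenever $\ell^{\mathrm c}(K)$
is defined.
\end{enumerate}
\end{prop}

Sections~\ref{sec:reduction} and~\ref{sec:soundness} prove this proposition.
In the consequences below, an algorithm need only return a number
$\hat\ell\leq\ell^\star$, so the conclusions do not depend on how kernels are
represented.

\begin{prop}[Optimal approximation factors]
\label{prop:factors}
Suppose $\mathrm P\neq\mathrm{NP}$.
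\begin{enumerate}[label=(\roman*)]
\item The maximal likelihood per observed item can be approximated in
polynomial time within the factor $\eu$, and within no smaller constant.
\item On samples with $\max_i\mu_i\leq C/n<1$, the independence model
approximates $-\ell^\star$ within $1+1/\log(n/C)$. For every $c\in(0,1)$,
there is a constant $C$ such that no polynomial-time algorithm achieves the
ratio $1+c/\log n$ on these samples.
\item The likelihood-ratio statistic $2T(\ell^\star-\ell_0)$ for testing
independence cannot be approximated in polynomial time within any constant
factor.
\end{enumerate}
\end{prop}
\begin{proof}
The positive claims follow from Proposition~\ref{prop:upper}(i). It gives
$\ell^\star-\ell_0\leq\bar k$ and, in the setting of (ii),
$-\ell^\star\geq\bar k\log(n/C)$.

Now fix $c\in(0,1)$, and apply Proposition~\ref{prop:main} with
$\varepsilon<(1-c)/2$. An algorithm with $\hat\ell\geq\ell^\star-ck$ returns
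more than $\ell_0+\varepsilon k$ in case~(a), and at most this value in
case~(b). This excludes the factor $\eu^c$ and proves (i). For (ii), take
$C=4k$. By \eqref{eq:sandwich} and Jensen's inequality:
\[
-\ell^\star\leq-\ell_0\leq k\log(n/k)+k\leq k\log n.
\]
Thus the ratio $1+c/\log n$ would imply $\hat\ell\geq\ell^\star-ck$. Part
(iii) follows because $(1-\varepsilon)/\varepsilon$ can be arbitrarily large.
\end{proof}

Case~(a) involves only real projections, whereas case~(b) covers all Hermitian
kernels. The hardness statements therefore apply to every model class lying
between the two, including real kernels of rank at most $r$ for any $r\geq k$.
They also apply to $k$-DPPs.

\section{Construction of the hard samples}
\label{sec:reduction}

\subsection{Two-to-one games}
\label{sec:games}

A two-to-one game consists of a bipartite multigraph $(U,V,E)$ and, for each
edge $e$, a map $\pi_e:[2R]\to[R]$ under which every element of $[R]$ has
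exactly two preimages. A labeling assigns $\lambda(u)\in[R]$ to each $u\in U$
and $\lambda(v)\in[2R]$ to each $v\in V$. It satisfies $e=(u,v)$ if
$\pi_e(\lambda(v))=\lambda(u)$. The value of the game is the largest fraction
of edges satisfied by a labeling.

The following theorem combines the work of \citet{khot2017},
\citet{dinur2018}, \citet{barak2019}, and \citet{khot2023}. We represent edge
weights by multiplicities, which changes the value by an arbitrarily small
constant.

\begin{prop}[Two-to-one games theorem]
\label{prop:games}
For every $\delta>0$, there is an integer $R$ such that it is NP-hard to
distinguish two-to-one games of value at least $1-\delta$ from those of value
at most $\delta$.
\end{prop}

\begin{lm}
\label{lm:regular}
Proposition~\ref{prop:games} remains true for games in which:
\begin{enumerate}[label=(\roman*)]
\item all vertices of $U$ have the same degree;
\item the degrees in $V$ are positive and within a factor two of one another;
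\item for every $u$ and $v$, at most a fraction $\delta$ of the edges at $u$
end at $v$.
\end{enumerate}
\end{lm}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

\subsection{The sample attached to a game}
\label{sec:sample}

Fix an integer $q\geq8$ and an even integer $m\geq6$. Put $k=qm$, and take a
game as in Lemma~\ref{lm:regular} with $q^2\delta\leq1/2$. The items are the
pairs:
\[
i=(v,x)\in V\times[k]^{2R},\qquad\text{so that}\qquad n=|V|\,k^{2R}\geq k^2.
\]
We call the elements of $[k]$ colors. A labeling gives the item $(v,x)$ the
color $x_{\lambda(v)}$. This is the long-code encoding used for cut and
coloring problems by \citet{khot2007}, \citet{dinur2009}, and
\citet{guruswami2013}. The last two papers handle constraints with two
preimages by drawing colors in pairs with a uniform marginal law. We do the
same, but a good labeling must now give all $k$ colors to the $k$ items of a
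set. We achieve this by forming $q$ groups of $m$ items, with one vertex of
$V$ per group.

Let $\Omega=[k]^2$. For an edge $e$ and $z=(z^1,\ldots,z^R)\in\Omega^R$, let
$x_e(z)\in[k]^{2R}$ be the word that carries the pair $z^a$ at the two
positions of $\pi_e^{-1}(a)$, taken in increasing order. The map $x_e$ is a
bijection. Consider the following experiment.

\begin{enumerate}[label=\arabic*.]
\item Draw $u\in U$ uniformly. Draw $q$ edges $e_j=(u,v_j)$, $j\in[q]$,
independently and uniformly among the edges at $u$.
\item Independently for each $a\in[R]$, draw a uniform bijection
$(j,l)\mapsto y^a_{jl}$ from $[q]\times[m]$ to $[k]$.
\item Independently for each $(a,j)$, choose one of two rules and apply it to
every $l\in[m]$, with $l+1$ read modulo $m$:
\[
z^a_{jl}=
\begin{cases}
(y^a_{jl},\,y^a_{jl}),&\text{with probability }1/k,\\
(y^a_{jl},\,y^a_{j,l+1}),&\text{with probability }1-1/k.
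\end{cases}
\]
\item Put $z_{jl}=(z^1_{jl},\ldots,z^R_{jl})$ and
$i_{jl}=(v_j,x_{e_j}(z_{jl}))$. Output $S=\{i_{jl}:j\in[q],\,l\in[m]\}$.
\end{enumerate}

From now on, $\Prb$ and $\E$ refer to this experiment unless stated otherwise.
Let $\cG$ be the event that $v_1,\ldots,v_q$ are distinct. By
Lemma~\ref{lm:regular}(iii):
\[
\beta=1-\Prb(\cG)\leq q^2\delta\leq1/2.
\]
Items within a group are always distinct, so $|S|=k$ on $\cG$. If $D$ is the
common degree in $U$, the experiment has $|U|D^q(k!\,k^q)^R$ equally likely
outcomes. \emph{The sample lists $S$ once for each outcome in $\cG$.} For
fixed $q$, $m$, and $R$, it can be written down in polynomial time.

Each $z^a_{jl}$ is uniform on $\Omega$, because the diagonal of $\Omega$ has
uniform probability $1/k$. Hence $z_{jl}$ is uniform on $\Omega^R$, and all
the items $i_{jl}$ have the same law. For $i=(v,x)$, define:
\[
\nu_i=k\,\Prb(i_{jl}=i)=k\,\frac{\deg v}{|E|}\,k^{-2R}.
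\]
By Lemma~\ref{lm:regular}(ii), $0<\nu_i\leq2k/n$. The sample frequencies
therefore satisfy:
\begin{equation}
\label{eq:frequencies}
\sum_i\mu_i=\sum_i\nu_i=k,\qquad
\mu_i\leq\frac{\nu_i}{1-\beta}\leq\frac{4k}n.
\end{equation}

\subsection{Games with value close to one}

Given a good labeling, we attach to each item the basis vector of its color. A
small perturbation of these vectors keeps the likelihood positive on the few
sets in which a color is repeated.

\begin{prop}
\label{prop:complete}
For fixed $q$ and $m$, and all sufficiently small $\delta$, the following
holds. If the game has value at least $1-\delta$, then some real projection
kernel of rank $k$ satisfies $\ell(K)\geq\ell_0+k-10$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:complete}.
\end{proof}

\section{Upper bounds on the likelihood}
\label{sec:soundness}

Throughout this section, $K$ is an arbitrary normalized Hermitian kernel for
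the sample of Section~\ref{sec:sample}. We fix a regularization constant
$\theta\in(0,1)$ and a truncation level $h\geq1$, and write $H=h/\theta$.
These constants will not depend on $k$.

\subsection{A sequential bound}
\label{sec:sequential}

Let $g_i$ be the $i$th column of $K^{1/2}$ divided by $\sqrt{\nu_i}$. Define:
\[
\phi(i)=g_ig_i^*\,\1\{\|g_i\|^2\leq h\},\qquad
r(i)=\log\bigl(\eu\|g_i\|^2/\theta\bigr)\,\1\{\|g_i\|^2>h\},
\]
and let $A_u=k\,\E[\phi(i_{jl})\mid u]$. Since $\sum_i\nu_ig_ig_i^*=K$ and
$\tr K=k$, we have:
\begin{equation}
\label{eq:moments}
\E\|g_{i_{jl}}\|^2=1,\qquad \E\tr A_u\leq k,\qquad \tr A_u\leq kh.
\end{equation}
For $j=0,\ldots,q$, put:
\begin{equation}
\label{eq:Q}
Q_j=I-(1-\theta)K+\Bigl(\theta+1-\frac jq\Bigr)A_u
\ \succeq\ \theta(I+A_u).
\end{equation}
Up to regularization, $Q_j$ is $I-K$ plus the expected contribution of the
groups that remain after stage $j$. Let the columns of $Z_j$ be an orthonormal
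basis of the orthogonal complement of the vectors $g_{i_{j'l}}$ with $j'<j$
and $l\in[m]$. Define:
\[
B_j=Z_j(Z_j^*Q_jZ_j)^{-1}Z_j^*,\qquad j=1,\ldots,q.
\]
This matrix depends only on $u$ and on the first $j-1$ groups. Moreover,
$Q_j^{1/2}B_jQ_j^{1/2}$ is an orthogonal projection of corank at most $k$, so:
\begin{equation}
\label{eq:lowrank}
0\preceq B_j\preceq Q_j^{-1}\preceq\theta^{-1}I,\qquad
\operatorname{rank}(Q_j^{-1}-B_j)\leq k.
\end{equation}

\begin{lm}
\label{lm:sequential}
Let $\xi_{jl}=\tr\bigl[B_j\bigl(\phi(i_{jl})-A_u/k\bigr)\bigr]$, and define:
\[
Y=\log\det Q_0+\frac{\tr A_u}{2\theta^2q}
+\sum_{j,l}\bigl[r(i_{jl})+\xi_{jl}\bigr].
\]
On $\cG$, we have:
\begin{equation}
\label{eq:pointwise}
\log p_K(S)\leq\sum_{i\in S}\log\nu_i-k+Y.
\end{equation}
In addition, $Y\geq-k\{H+\log(1/\theta)\}$ for every outcome, and:
\begin{equation}
\label{eq:meanY}
\frac{\E Y}k\leq2\theta+\frac1{2\theta^2q}+\frac{\log(\eu h/\theta)}h
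+\max_{j,l}\E\xi_{jl}.
\end{equation}
\end{lm}
\begin{proof}
The proof follows a determinant through the $q$ stages and applies Hadamard's
inequality within each group. See Appendix~\ref{app:sequential}.
\end{proof}

Without $Y$, the right-hand side of \eqref{eq:pointwise} is the log-likelihood
of a Poisson model with intensities $\nu_i$. If the groups were independent
given $u$, each $\xi_{jl}$ would have mean zero. It remains to control the
dependence created by drawing colors without replacement.

\subsection{Two inequalities on product spaces}
\label{sec:product}

A function $\Psi$ of independent variables, with values in a space of
matrices, has the Efron--Stein decomposition $\Psi=\sum_J\Psi^J$
\citep[Section~8.3]{odonnell2014}. The component $\Psi^J$ depends only on the
variables in $J$. Distinct components are orthogonal, and the conditional mean
of $\Psi$ given the variables in $J$ is $\sum_{J'\subseteq J}\Psi^{J'}$. For
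$\Psi$ defined on $\Omega^R$ with the uniform law, write:
\[
W(\Psi)=\sum_{a=1}^R\E\|\Psi^{\{a\}}\|_F^2.
\]

The first lemma bounds what the earlier groups reveal about a new item. Let
$\cP_j$ denote the collection of all $z_{j'l}$ with $j'<j$ and $l\in[m]$.

\begin{lm}
\label{lm:correlation}
For every matrix-valued function $\Psi$ on $\Omega^R$ and every $(j,l)$:
\[
\E\bigl\|\E[\Psi(z_{jl})\mid\cP_j]-\E\Psi\bigr\|_F^2
\leq\frac5m\,W(\Psi)+\frac{25}{m^2}\,\E\|\Psi\|_F^2.
\]
\end{lm}
\begin{proof}
See Appendix~\ref{app:correlation}.
\end{proof}

The second lemma is a matrix analogue of the level-one inequality for small
sets \citep{talagrand1996}. Its proof uses the fourth-moment calculation
familiar from the noncommutative Khintchine inequality \citep{lust1986}. The
bound does not depend on the size of the matrices, which is what allows
kernels of arbitrary rank.

\begin{lm}
\label{lm:levelone}
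Let $\Psi$ map $\Omega^R$ to positive semidefinite Hermitian matrices. Suppose
that $\E\Psi\preceq\sigma I$ and that, everywhere, $\tr\Psi\leq H$ and
$\|\Psi^{\{a\}}\|_F\leq\tau$ for all $a$. Then:
\[
W(\Psi)^3\leq H^4(3H\sigma+\tau^2).
\]
\end{lm}
\begin{proof}
Write $W=W(\Psi)$, $X_a=\Psi^{\{a\}}$, $X=\sum_aX_a$, and
$\Sigma=\E X^2=\sum_a\E X_a^2$. The $X_a$ are independent, centered, and
Hermitian, and $\tr\Sigma=W$. For a fixed vector $b$, the function $Xb$ is an
orthogonal projection of $\Psi b$. Hence:
\[
\Sigma\preceq\E\Psi^2\preceq H\,\E\Psi\preceq H\sigma I.
\]
In the expansion of $\E\tr X^4$, every term in which some index appears
exactly once vanishes. Since $\tr(X_aX_cX_aX_c)\leq\tr(X_a^2X_c^2)$ for
Hermitian matrices, we obtain:
\[
\E\tr X^4\leq\sum_a\E\tr X_a^4+3\tr\Sigma^2\leq(\tau^2+3H\sigma)W.
\]
Finally, orthogonality and Jensen's inequality give:
\[
W=\E\tr(\Psi X)\leq H\,\E\|X\|_2\leq H\,(\E\tr X^4)^{1/4}.
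\]
The last two displays imply the result.
\end{proof}

\subsection{Games with small value}
\label{sec:decode}

For $u\in U$ and $z\in\Omega^R$, average over a uniform edge $e=(u,v)$ at $u$
to define:
\[
\Phi_u(z)=\E_e\,\phi\bigl(v,x_e(z)\bigr),\qquad
\Psi_u(z)=Q_q^{-1/2}\Phi_u(z)Q_q^{-1/2}.
\]
The mean of $\Phi_u$ over $z$ is $A_u/k$. Thus \eqref{eq:Q} gives:
\begin{equation}
\label{eq:Psi}
\Psi_u\succeq0,\qquad \tr\Psi_u\leq H,\qquad
\E_z\Psi_u\preceq\frac1{\theta k}I.
\end{equation}

\begin{lm}
\label{lm:prediction}
For every $(j,l)$:
\[
\E\xi_{jl}\leq\Bigl\{5q\Bigl(\E_uW(\Psi_u)+\frac{5H^2}m\Bigr)\Bigr\}^{1/2}.
\]
\end{lm}
\begin{proof}
Let $\Delta=\E[\Psi_u(z_{jl})\mid u,\cP_j]-\E_z\Psi_u$. Given $u$, the edge
$e_j$ is independent of the other edges, and all edges are independent of the
colors. Conditioning on $(u,e_1,\ldots,e_{j-1},\cP_j)$, which determines
$B_j$, therefore yields:
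\[
\E\xi_{jl}=\E\tr\bigl(Q_q^{1/2}B_jQ_q^{1/2}\Delta\bigr)=-\E\tr(\Gamma\Delta),
\qquad
\Gamma=Q_q^{1/2}(Q_j^{-1}-B_j)Q_q^{1/2}.
\]
The second equality holds because $Q_j$ and $Q_q$ depend only on $u$, while
$\E[\Delta\mid u]=0$. By \eqref{eq:lowrank} and $Q_j\succeq Q_q$, we have
$0\preceq\Gamma\preceq I$ and $\operatorname{rank}\Gamma\leq k$. Hence
$\E\xi_{jl}\leq(k\,\E\|\Delta\|_F^2)^{1/2}$. Apply Lemma~\ref{lm:correlation}
for each $u$, using $\|\Psi_u\|_F\leq H$ and $k/m=q$.
\end{proof}

Call $u$ \emph{exceptional} if $\|\Psi_u^{\{a\}}(\omega)\|_F>1/k$ for some
$a\in[R]$ and $\omega\in\Omega$. For every other $u$, Lemma~\ref{lm:levelone}
and \eqref{eq:Psi} give:
\begin{equation}
\label{eq:wk}
W(\Psi_u)\leq w_k,\qquad\text{where}\quad
w_k=\Bigl\{H^4\Bigl(\frac{3H}{\theta k}+\frac1{k^2}\Bigr)\Bigr\}^{1/3}.
\end{equation}
For fixed $\theta$ and $h$, this bound tends to zero as $k\to\infty$. An
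exceptional vertex, on the other hand, singles out a label. The list-decoding
argument of \citet{khot2007} then shows that such vertices are rare.

\begin{lm}
\label{lm:decode}
There is a constant $C_1$, depending only on $\theta$, $h$, and $k$, with the
following property. If the game has value at most $\delta$, then at most a
fraction $C_1\delta$ of the vertices of $U$ are exceptional.
\end{lm}
\begin{proof}
See Appendix~\ref{app:decode}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Put $\eta=\varepsilon/32$. Choose $\theta$, then $h$, then $q\geq8$, so that
each of the first three terms on the right of \eqref{eq:meanY} is at most
$\eta$. Next, choose an even $m\geq6$ so large that $k=qm$ satisfies:
\[
5q\Bigl(2w_k+\frac{5H^2}m\Bigr)\leq\eta^2,\qquad
\log(4k)\leq\frac{\varepsilon k}2,\qquad 10\leq\varepsilon k.
\]
Finally, choose $\delta$ so small that Proposition~\ref{prop:complete} applies
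and:
\[
q^2\delta\leq\frac12,\qquad H^2C_1\delta\leq w_k,\qquad
q^2\delta\,\{H+\log(1/\theta)\}\leq\frac\varepsilon8.
\]
None of these choices depends on $R$ or on the game. Take a game from
Lemma~\ref{lm:regular} with this $\delta$, and build its sample. The frequency
condition holds by \eqref{eq:frequencies}. If the value is at least
$1-\delta$, Proposition~\ref{prop:complete} gives case~(a).

Suppose that the value is at most $\delta$, and let $K$ be normalized. Every
$u$ satisfies $W(\Psi_u)\leq H^2$, so \eqref{eq:wk} and Lemma~\ref{lm:decode}
give $\E_uW(\Psi_u)\leq2w_k$. Lemma~\ref{lm:prediction} then gives
$\E\xi_{jl}\leq\eta$, and \eqref{eq:meanY} gives $\E Y\leq\varepsilon k/8$.
Using the lower bound on $Y$ outside $\cG$, we obtain:
\[
\E[Y\mid\cG]\leq\frac{\E Y+\beta k\{H+\log(1/\theta)\}}{1-\beta}
\leq\frac{\varepsilon k}2.
\]
Average \eqref{eq:pointwise} over the sample. By \eqref{eq:frequencies},
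Gibbs' inequality, and \eqref{eq:sandwich}:
\[
\ell(K)\leq\sum_i\mu_i\log\nu_i-k+\frac{\varepsilon k}2
\leq\sum_i\mu_i\log\mu_i-k+\frac{\varepsilon k}2
\leq\ell_0+\frac{\varepsilon k}2.
\]
Lemma~\ref{lm:normalized} extends this bound to $\KC$ and gives
$\ell^{\mathrm c}(K)\leq\ell_0+\varepsilon k$. This is case~(b).
\hfill$\square$

\section{Conclusion}
\label{sec:conclusion}

Repulsion can raise the likelihood of a sample by a factor $\eu$ per observed
item. Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm can guarantee a
fixed share of the corresponding log-likelihood gain. In this worst-case
sense, counting item frequencies is an optimal way to fit a DPP. The result
closes the gap between the algorithm and the hardness bound of
\citet{grigorescu2022} for sparse samples. The hard samples are not drawn from
a DPP, so it does not restrict estimation in a correctly specified model.

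For dense samples, we have shown that the negative log-likelihood can be
approximated within a factor two, but we have not determined the best constant
for that criterion. The threshold for nonsymmetric kernels is also left open.
These kernels can exploit the positive dependence among items attached to the
same vertex, so a different construction would be needed.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lm:regular}}
\label{app:regular}

We may assume $\delta<1/2$. Apply Proposition~\ref{prop:games} with
$\delta/2$, and delete isolated vertices. Let $D_0=\lceil2|E|/\delta\rceil$.
Replace each $u$ by $\deg u$ copies, and give each copy $D_0$ edges by
repeating the list of edges at $u$ cyclically. The law of a uniform edge at a
copy is within total variation distance $(\deg u)/D_0\leq\delta/2$ of that of
a uniform edge at $u$. For a fixed labeling of $V$, all copies of $u$ share an
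optimal label. The value therefore changes by at most $\delta/2$, and (i)
holds.

In the resulting game, let $n_v$ be the smallest power of two that is at least
$(\deg v)/\delta$, and let $n_{\max}=\max_vn_v$. Replace each $v$ by $n_v$
copies. Replace each edge at $v$ by $n_{\max}/n_v$ parallel edges to every
copy, with the same map. Each old edge gives rise to $n_{\max}$ new ones, so
(i) is preserved. For a fixed labeling of $U$, all copies of $v$ share an
optimal label, so the value is unchanged. Each copy has degree
$n_{\max}(\deg v)/n_v\in(\delta n_{\max}/2,\delta n_{\max}]$, which gives
(ii). It receives at most a fraction $1/n_v\leq\delta$ of the edges at any
$u$, which gives (iii). Both steps take polynomial time.

\subsection{Proof of Proposition~\ref{prop:complete}}
\label{app:complete}

Let $\lambda$ satisfy at least a fraction $1-\delta$ of the edges, and give
the item $i=(v,x)$ the color $c(i)=x_{\lambda(v)}$. Suppose that
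$e_1,\ldots,e_q$ are all satisfied, and let $a=\lambda(u)$. Then
$\lambda(v_j)\in\pi_{e_j}^{-1}(a)$. The colors in group $j$ are thus either
the first entries of all the pairs $z^a_{jl}$ or the second entries of all of
them. In both cases they are $y^a_{j1},\ldots,y^a_{jm}$ in some order, so $S$
contains each color once. Each $e_j$ is uniform on $E$ and $\Prb(\cG)\geq1/2$.
Hence at most a fraction $2q\delta$ of the sample has a repeated color.

Let $b_1,\ldots,b_k$ be the standard basis of $\mathbb R^k$. Draw independent
vectors $\gamma_i$ uniformly from $[-1,1]^k$, and put:
\[
f_i=b_{c(i)}+k^{-2}\gamma_i.
\]
Let $X$ have rows $\sqrt{\nu_i}\,f_i'$. It has rank $k$ almost surely; let $K$
be the projection on its column space. Since $\|f_i\|\leq1+1/k$ and
$\sum_i\nu_i=k$, the arithmetic--geometric mean inequality gives
$\det(X'X)\leq(1+1/k)^{2k}$. Let $F_s$ be the $k\times k$ matrix with rows
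$f_i'$, $i\in s$. By \eqref{eq:projection}:
\begin{equation}
\label{eq:complete}
\log p_K(s)-\sum_{i\in s}\log\nu_i\geq2\log|\det F_s|-2k\log(1+1/k).
\end{equation}

If $s$ contains each color once, $F_s$ is within $1/k$ of a permutation matrix
in spectral norm. The right-hand side of \eqref{eq:complete} is then at least
$-2k\log\{(k+1)/(k-1)\}\geq-5$. For an arbitrary $k$-set $s$, $\det F_s$ is a
nonzero polynomial in $(\gamma_i)_{i\in s}$, so $\log|\det F_s|$ is
integrable. There are only $k^k$ color patterns. The mean over $\gamma$ of the
right-hand side of \eqref{eq:complete} is therefore at least $-C_0$, for a
positive constant $C_0$ depending only on $k$.

Consequently, some choice of the $\gamma_i$ satisfies:
\[
\ell(K)\geq\sum_i\mu_i\log\nu_i-5-2qC_0\delta.
\]
By \eqref{eq:frequencies}, $\nu_i\geq(1-q^2\delta)\mu_i$ and
$\sum_i\mu_i^2\leq4k^2/n\leq4$. Together with \eqref{eq:sandwich}, this gives:
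\[
\ell(K)\geq\ell_0+k-9+k\log(1-q^2\delta)-2qC_0\delta.
\]
For small $\delta$, the last two terms sum to at least $-1$.

\subsection{Proof of Lemma~\ref{lm:sequential}}
\label{app:sequential}

\paragraph{Determinant identities.}
Let $Q\succ0$, and let $G$ have linearly independent columns. Let the columns
of $Z$ be an orthonormal basis of their orthogonal complement. Define:
\begin{equation}
\label{eq:D}
\cD(Q,G)=\det Q\,\det(G^*Q^{-1}G)=\det(G^*G)\,\det(Z^*QZ).
\end{equation}
The second equality is Jacobi's identity for complementary minors, in an
orthonormal basis adapted to the range of $G$. If $G$ has no columns, then
$\cD(Q,G)=\det Q$. The ranges of $Q^{-1/2}G$ and $Q^{1/2}Z$ are orthogonal
complements, so the projections on them sum to $I$. Equivalently, the matrix
$B=Z(Z^*QZ)^{-1}Z^*$ satisfies:
\[
B=Q^{-1}-Q^{-1}G(G^*Q^{-1}G)^{-1}G^*Q^{-1}.
\]
We obtain two update rules:
\begin{align}
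\cD(Q,[G\ \ F])&=\cD(Q,G)\,\det(F^*BF),\label{eq:append}\\
\cD(Q+A,G)&=\cD(Q,G)\,\det(I+BA),\qquad A\succeq0.\label{eq:shift}
\end{align}
Rule \eqref{eq:append} is a Schur complement in the first expression of
\eqref{eq:D}. Rule \eqref{eq:shift} follows from the second expression, and
shows that $\cD$ is nondecreasing in $Q$.

\paragraph{The pointwise bound.}
Fix an outcome in $\cG$. Let $F_j$ have columns $g_{i_{jl}}$, $l\in[m]$, and
let $G_j=[F_1\ \cdots\ F_j]$. The columns of $G_q$ are linearly independent,
because the items are distinct and $K\succ0$. With $L=K(I-K)^{-1}$, we have
$g_i^*(I-K)^{-1}g_{i'}=L_{ii'}/\sqrt{\nu_i\nu_{i'}}$ and
$\det(I-K)=1/\det(I+L)$. Since $Q_q\succeq I-K$, \eqref{eq:lensemble} gives:
\begin{equation}
\label{eq:start}
p_K(S)=\cD(I-K,G_q)\prod_{i\in S}\nu_i\leq\cD(Q_q,G_q)\prod_{i\in S}\nu_i.
\end{equation}
Since $Q_{j-1}=Q_j+A_u/q$, rules \eqref{eq:append} and \eqref{eq:shift} yield:
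\begin{equation}
\label{eq:step}
\log\frac{\cD(Q_j,G_j)}{\cD(Q_{j-1},G_{j-1})}
=\log\det(F_j^*B_jF_j)-\log\det\Bigl(I+\frac1qB_jA_u\Bigr).
\end{equation}

Consider the first term. For every item $i$:
\[
\log(g_i^*B_jg_i)\leq\tr\bigl(B_j\phi(i)\bigr)-1+r(i).
\]
If $\|g_i\|^2\leq h$, this is $\log x\leq x-1$. Otherwise $\phi(i)=0$, and it
follows from $B_j\preceq I/\theta$. Hadamard's inequality therefore gives:
\[
\log\det(F_j^*B_jF_j)
\leq\sum_{l=1}^m\Bigl[\tr\bigl(B_j\phi(i_{jl})\bigr)-1+r(i_{jl})\Bigr].
\]

For the second term, $B_j\preceq Q_j^{-1}$ and $A_u\preceq Q_j/\theta$ imply
that the eigenvalues of $B_jA_u$ lie in $[0,1/\theta]$. Their sum is at most
$(\tr A_u)/\theta$. Using $\log(1+x)\geq x-x^2/2$ and $1/q=m/k$, we obtain:
\[
\log\det\Bigl(I+\frac1qB_jA_u\Bigr)
\geq\frac mk\tr(B_jA_u)-\frac{\tr A_u}{2\theta^2q^2}.
\]
Insert both bounds in \eqref{eq:step} and sum over $j$. Since
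$\cD(Q_0,G_0)=\det Q_0$, the result is $\log\cD(Q_q,G_q)\leq Y-k$. Together
with \eqref{eq:start}, this proves \eqref{eq:pointwise}.

\paragraph{The lower bound on $Y$.}
Concavity gives $\log\{1-(1-\theta)x\}\geq x\log\theta$ on $[0,1]$. Applying
this to the eigenvalues of $K$, which sum to $k$, gives
$\log\det Q_0\geq k\log\theta$. By \eqref{eq:moments} and \eqref{eq:lowrank},
$\xi_{jl}\geq-\tr(B_jA_u)/k\geq-H$. The other terms of $Y$ are nonnegative.

\paragraph{The mean of $Y$.}
By \eqref{eq:moments}:
\[
\E\log\det Q_0\leq\E\tr(Q_0-I)\leq-(1-\theta)k+(1+\theta)k=2\theta k,
\]
and the second term of $Y$ has mean at most $k/(2\theta^2q)$. The function
$x\mapsto\log(\eu x/\theta)/x$ decreases for $x\geq\theta$, so
$r(i)\leq\|g_i\|^2\log(\eu h/\theta)/h$. Hence
$\E r(i_{jl})\leq\log(\eu h/\theta)/h$. Adding these bounds proves
\eqref{eq:meanY}.

\subsection{Proof of Lemma~\ref{lm:correlation}}
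\label{app:correlation}

\paragraph{One coordinate.}
Fix $a$, and let $\cP^a_j$ collect the pairs $z^a_{j'l}$ with $j'<j$ and
$l\in[m]$. Let $f:\Omega\to\mathbb R$ have mean zero and variance one. We
claim that:
\begin{equation}
\label{eq:onecoordinate}
\E\bigl(\E[f(z^a_{jl})\mid\cP^a_j]^2\bigr)\leq\frac5m.
\end{equation}
Let $\mathcal C$ be the set of colors not used in coordinate $a$ by the first
$j-1$ groups. Given $\cP_j^a$, the remaining entries of $y^a$ are a uniform
ordering of $\mathcal C$. Thus:
\[
\E[f(z^a_{jl})\mid\cP^a_j]=\frac1kf_1+\Bigl(1-\frac1k\Bigr)f_2.
\]
Here $f_1$ is the average of $f(c,c)$ over $c\in\mathcal C$, and $f_2$ is the
average of $f$ over ordered pairs of distinct elements of $\mathcal C$. We
bound the standard deviation of each term.

The mean square of $f$ over the diagonal of $\Omega$ is at most $k$. By
Jensen's inequality, $f_1/k$ has variance at most $1/k\leq1/(8m)$.

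Let $f_0$ be the restriction of $f$ to pairs of distinct colors, minus its
mean over these pairs. Its variance $\varsigma^2$ satisfies
$(1-1/k)\varsigma^2\leq1$. Each of these $k(k-1)$ pairs is disjoint from
$(k-2)(k-3)$ of them and shares a color with the remaining $4k-6$. Since $f_0$
sums to zero:
\[
\sum_{\omega,\omega'\text{ disjoint}}f_0(\omega)f_0(\omega')
=-\sum_{\omega,\omega'\text{ not disjoint}}f_0(\omega)f_0(\omega')
\leq(4k-6)\sum_\omega f_0(\omega)^2.
\]
The covariance of $f$ at two uniformly drawn disjoint pairs is therefore at
most:
\[
\frac{4k-6}{(k-2)(k-3)}\,\varsigma^2\leq\frac{8\varsigma^2}k
\leq\frac{\varsigma^2}m.
\]
Consider the average of $f$ over the $m/2$ disjoint pairs
$(y^a_{j1},y^a_{j2}),\ldots,(y^a_{j,m-1},y^a_{jm})$. Its variance is at most
$2\varsigma^2/m+\varsigma^2/m$, and its conditional mean given $\cP_j^a$ is
$f_2$. Hence $(1-1/k)f_2$ has variance at most $3/m$. Since
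$(\sqrt3+1/\sqrt8)^2<5$, the claim \eqref{eq:onecoordinate} follows.

\paragraph{All coordinates.}
We now use the standard tensorization argument \citep[see][]{mossel2010}. The
pairs $(z^a_{jl},\cP^a_j)$ are independent across $a$. Conditional expectation
given $\cP_j$ is thus the tensor product of the one-coordinate operators. Each
of them preserves constants and maps centered functions to centered functions,
with squared norm at most $5/m$ on the latter. The images of the components
$\Psi^J$ are therefore orthogonal. Applying this to the real and imaginary
parts of every entry gives:
\[
\E\bigl\|\E[\Psi(z_{jl})\mid\cP_j]-\E\Psi\bigr\|_F^2
\leq\sum_{J\neq\varnothing}\Bigl(\frac5m\Bigr)^{|J|}\E\|\Psi^J\|_F^2.
\]
Since $m\geq6$, separating $|J|=1$ from $|J|\geq2$ proves the lemma.

\subsection{Proof of Lemma~\ref{lm:decode}}
\label{app:decode}

Put $\zeta=\theta/k$ and $\kappa=\zeta^2/(36k^2)$. For $v\in V$, decompose the
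function $\phi_v(x)=\phi(v,x)$ on $[k]^{2R}$ as $\sum_J\phi_v^J$. Define the
list:
\[
\mathcal L_v=\bigcup\bigl\{J\subseteq[2R]:\ 1\leq|J|\leq2,\
\E\|\phi_v^J\|_F^2\geq\kappa\bigr\}.
\]
Since $\|\phi_v\|_F\leq h$, orthogonality gives
$|\mathcal L_v|\leq2h^2/\kappa$. Label each $v$ by a uniform element of
$\mathcal L_v$. For each exceptional $u$, fix $(a,\omega)$ with
$\|\Psi_u^{\{a\}}(\omega)\|_F>1/k$, and label $u$ by $a$. Vertices of $V$ with
an empty list and nonexceptional vertices of $U$ receive arbitrary labels.

Fix an exceptional $u$. Since $Q_q\succeq\theta I$, we have
$\|\Phi_u^{\{a\}}(\omega)\|_F>\zeta$. Given $z^a=\omega$, the word $x_e(z)$
equals $\omega$ on $\pi_e^{-1}(a)$ and is uniform elsewhere. Consequently:
\[
\Phi_u^{\{a\}}(\omega)=\E_eN_e,\qquad
N_e=\E\bigl[\phi_v(x)\bigm|x_{\pi_e^{-1}(a)}=\omega\bigr]-\E\phi_v
=\sum_{\varnothing\neq J\subseteq\pi_e^{-1}(a)}\phi_v^J(\omega),
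\]
where $e=(u,v)$ is a uniform edge at $u$. Because $\|N_e\|_F\leq2h$, at least
a fraction $\zeta/(4h)$ of these edges satisfy $\|N_e\|_F>\zeta/2$.

For such an edge, one of the three terms of the last sum has norm above
$\zeta/6$. That component depends on at most two letters, so its mean square
is at least $\zeta^2/(36k^2)=\kappa$. Hence $\mathcal L_v$ meets
$\pi_e^{-1}(a)$, and the edge is satisfied with probability at least
$\kappa/(2h^2)$.

Let $\alpha$ be the fraction of exceptional vertices. All vertices of $U$ have
the same degree, so the expected fraction of satisfied edges is at least
$\alpha\zeta\kappa/(8h^3)$. This cannot exceed $\delta$, which proves the
lemma with $C_1=8h^3/(\zeta\kappa)$.

\end{document}
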